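# Overparameterized Recurrent Neural Nets Converge and Extrapolate at the Minimal Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized Recurrent Neural Network (RNN) can fit short sequences perfectly and still fail on longer ones. Cohen-Karlik et al. (2023) proved that a linear RNN, trained by Gradient Flow (GF) from a balanced initialization, extrapolates from sequences of length $k>2\hat d$, where $\hat d$ is the dimension of a balanced teacher. Their theorem assumes that training converges to zero loss. We prove this convergence for every stable balanced teacher and every $k>2\hat d$, once the student is wide enough. The initialization need not be small or random. It only has to be controllable and to have enough eigenvalues inside $(-1,1)$. The thresholds on the sequence length, the teacher's spectrum and the location of the initial eigenvalues are all sharp. We also obtain the optimal exponent in the rate of convergence. The proof rests on a scalar equation of motion for the angle of the student's transfer function, and on the absence of zeros of Szegő kernels.

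## 1 Introduction

RNNs are often applied to sequences longer than those on which they were trained. When the state space is large, the training data does not determine their behavior on such sequences. Any success must then come from the training algorithm, a phenomenon known as *implicit extrapolation*.

Cohen-Karlik et al. (2023) analyzed this phenomenon for linear RNNs with symmetric transition matrices. A student of dimension $d$ learns from a balanced teacher of dimension $\hat d$, using sequences of length $k$, where $d>k>2\hat d$. Their main theorem says that *if* GF from a balanced initialization converges to zero loss, then the limit extrapolates. Whether GF finds such a point is left open. The loss is non-convex, its sublevel sets are unbounded, and on the balanced subspace it can have spurious local minima at every width (Appendix A).

This paper proves convergence while keeping the condition $k>2\hat d$.

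- **Convergence and exact extrapolation (Theorem 1).** For every stable balanced teacher, GF converges to an extrapolating solution from every controllable balanced initialization with enough eigenvalues inside $(-1,1)$. This covers initializations of constant size, including ones with an unstable transition matrix. For small initializations, $d>2\cdot4^k$ suffices. At any width $d>k$, failure is possible only if the student loses strict stability for good.
- **Optimal rate (Theorem 2).** After a time logarithmic in the inverse controllability margin of the initialization, the loss decays as $\tau^{-2}$, with constants independent of $d$. No trajectory covered by the theorem has a better exponent.
- **Sharpness (Proposition 1).** The guarantee fails if $k=2\hat d$, if the teacher's spectral radius may exceed $1$ by any amount, or if initial eigenvalues outside $[-1,1]$ are counted.

We also treat Gradient Descent (GD) on a finite training set, and an unbalanced random initialization.

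## 2 Related Work

The closest work is Cohen-Karlik et al. (2023). We take from it the setting, the conservation of balancedness, and the reading of an impulse response as a sequence of moments. Its predecessor (Cohen-Karlik et al., 2022) treats memoryless teachers and also assumes convergence. Emami et al. (2021) study infinite width. Slutzky et al. (2025) prove generalization of diagonal models for a particular two-dimensional teacher, with frozen input and output weights. Katzhendler et al. (2026) characterize implicit bias in classification under convergence assumptions, and Kamber and Parhi (2026) study the effect of large step sizes. We know of no earlier proof of convergence and extrapolation for general stable balanced teachers at length $2\hat d+1$.

Existing convergence guarantees concern other dynamics. Hardt et al. (2018) analyze projected stochastic GD in a canonical form, under a condition on the teacher's characteristic polynomial. Chizat and Bach (2018) analyze particle flows in the limit of infinitely many particles. Slow rates caused by overparameterization are known in other models (Xu and Du, 2023).

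Several of our ingredients are classical. Double interpolation at critical points goes back to Meier and Luenberger (1967). For $k=\infty$, critical points for balanced teachers were studied as rational approximants of Markov functions (Baratchart and Wielonsky, 1993; Baratchart et al., 2001). Our finite-$k$ argument uses the location of zeros of kernel polynomials on the circle (Szegő, 1939, Chapter XI). Counting eigenvalues with an angle is due to Prüfer (1926); see also Johnson and Moser (1982). Moser (1975) solved the Toda flow through its transfer function, and Fukumizu (1998) used a different Riccati equation for linear feed-forward networks. To our knowledge, the angle equation for GF on an RNN and its use in proving convergence are new.

## 3 Linear Recurrent Neural Networks

The model is
$$s_{t+1}=As_t+Bx_t,\qquad y_t=Cs_t,\qquad s_0=0,$$
with $A=A^\top\in\mathbb R^{d\times d}$ and $B,C^\top\in\mathbb R^d$. Write $\Theta=(A,B,C)$. The impulse response is $m_j=CA^jB$, and hats mark the teacher's quantities. For whitened inputs of length $k$, the population loss is
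$$\mathcal L(\Theta)=\|r\|^2,\qquad r=(m_j-\hat m_j)_{j=0}^{k-1}.$$
We encode the residual as the polynomial $p(x)=\sum_{j<k}r_jx^j$.

**Definition 1.** The student *$\epsilon$-extrapolates with horizon $q$* if $|m_j-\hat m_j|\le\epsilon$ for all $j<q$. It *extrapolates* if $m_j=\hat m_j$ for all $j\ge0$.

**Definition 2.** $\Theta$ is *balanced* if $B=C^\top$, and *stable* if $\|A\|_2\le1$. Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $A$. The *margin* of a balanced $\Theta$ is
$$\sigma=\min\Big\{1,\ \min_i|u_i^\top B|,\ \min_{i\ne l}|\lambda_i-\lambda_l|\Big\},$$
and $\Theta$ is *controllable* if $\sigma>0$.

Controllability is equivalent to $\det[B,AB,\dots,A^{d-1}B]\neq0$, so it holds for almost every balanced point.

GF is $\dot\Theta=-\frac12\nabla\mathcal L(\Theta)$, where the factor $\frac12$ only rescales time. With $\operatorname{sym}X=(X+X^\top)/2$, it reads
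$$\dot B=-p(A)C^\top,\qquad \dot C^\top=-p(A)B,\qquad \dot A=-\operatorname{sym}\sum_{j<k}r_j\sum_{i<j}A^iC^\top B^\top A^{j-1-i}.\tag{1}$$
Gradients are taken in the Frobenius metric. The balanced subspace is invariant. On it, (1) is also the flow of an RNN with unconstrained $A$, and it agrees with the equations of motion in the appendix of Cohen-Karlik et al. (2023). Their main text mentions upper triangular coordinates, which taken literally would double the speed of the off-diagonal entries. We do not analyze that variant.

Solutions exist for all $\tau\ge0$, because Cauchy–Schwarz gives
$$\|\Theta(\tau)-\Theta(\tau')\|^2\le\tfrac12|\tau-\tau'|\cdot|\mathcal L(\Theta(\tau))-\mathcal L(\Theta(\tau'))|.\tag{2}$$

**Standing assumption.** Outside Appendix A, the teacher is balanced and stable, $\hat B\ne0$, and $k>2\hat d$. In particular $k\ge3$.

## 4 Theoretical Analysis

Section 4.1 establishes convergence and extrapolation, Section 4.2 gives the rate, and Section 4.3 relaxes the balancedness of the initialization.

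A balanced $\Theta$ has the *spectral measure* $\mu=\sum_i(u_i^\top B)^2\delta_{\lambda_i}$, whose moments are the $m_j$. Its transfer function is
$$g(x)=C(x-A)^{-1}B=\int\frac{d\mu(y)}{x-y}.$$
The *angle* of a finitely supported measure $\mu$ is the continuous function $\vartheta_\mu:\mathbb R\to\mathbb R$, unique modulo $\pi$, with $\cot\vartheta_\mu=g$. It is non-decreasing and lies in $\pi\mathbb Z$ exactly at the atoms. Its total increase is $\pi$ times the number of atoms.

For polynomials, $\langle\cdot,\cdot\rangle$ denotes the inner product of coefficient vectors. The letter $c$ denotes positive constants that may change from line to line.

### 4.1 Gradient Flow Converges and Extrapolates

**Theorem 1.** *Let GF start from a balanced controllable point. Under either of the following conditions, it converges to a point $\Theta^*$ that has zero loss and extrapolates.*

*(i) For some $0<a\le\rho<1$ and $L_0\ge\mathcal L(\Theta(0))$, the matrix $A(0)$ has at least $2\cdot4^k+c_0a$ eigenvalues in $[-a,a]$. Here $c_0$ is a constant depending only on $\hat\Theta,k,\rho,L_0$.*

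*(ii) $d>k$ and $\liminf_{\tau\to\infty}\|A(\tau)\|_2<1$.*

Condition (i) concerns the initialization alone. It covers the following cases.

- Every controllable balanced initialization with $\|A(0)\|_2\le\rho$ and $\|B(0)\|\le1$, at every width $d\ge2\cdot4^k+c_0$. Here $L_0=k(1+\hat m_0)^2$.
- Every width $d>2\cdot4^k$, if in addition $\|A(0)\|_2\le1/c_0$.
- Balanced Gaussian initialization with entries of variance $1/d$, with probability tending to one as $d\to\infty$. In this case $\|A(0)\|_2$ and $\|B(0)\|$ stay bounded, and the semicircle law puts a constant fraction of the eigenvalues in $[-\frac12,\frac12]$.

The proof uses four lemmas. The first describes the motion of the spectrum by an equation whose coefficients stay bounded even if $A$ diverges.

**Lemma 1.** *GF from a balanced controllable point stays controllable. Its angle $\vartheta(\tau,x)$ can be chosen smooth, and satisfies*
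$$\partial_\tau\vartheta=F(r(\tau),x,\vartheta).\tag{3}$$
*Here $F$ is a quadratic form in $(\cos\vartheta,\sin\vartheta)$. Its coefficients are polynomials in $(r,x)$ that depend only on $\hat\Theta,k$ and vanish at $r=0$. If $\Theta(0)$ has margin $\sigma$ and loss at most $L_0$, then $\partial_x\vartheta(0,x)\le c\sigma^{-4}$, where $c=c(\hat\Theta,L_0)$.*

*Proof sketch (full proof in Appendix B.1).* Differentiating $g$ along (1) gives a Riccati equation. The substitution $g=\cot\vartheta$ removes its poles. ∎

The second lemma describes the places where GF could stall, including those at infinity. Call $(r,\mu)$ a *stationary pair* if $r\neq0$ and there are balanced points $\Theta_\nu$, of any dimensions, such that $\|\nabla\mathcal L(\Theta_\nu)\|\to0$, $r_\nu\to r$ and $\mu_\nu\to\mu$ weakly.

**Lemma 2.** *Let $(r,\mu)$ be a stationary pair, and let $D=\deg p$.*

*(a) $\mu$ is supported on at most $D/2$ points, and $r_j=\int x^j\,d(\mu-\hat\mu)$ for $j\le D$.*

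*(b) For every $x\in(-1,1)$, we have $F(r,x,\vartheta_\mu(x))=0$ and $\partial_\vartheta F(r,x,\vartheta_\mu(x))>0$.*

*(c) Over all stationary pairs, $\|r\|^2$ takes a finite number $V$ of values, and $4V+4\le2\cdot4^k$.*

*Proof sketch (full proof in Appendix B.2).* Stationarity forces $p=\chi^2\varphi$, where $\chi$ vanishes at the atoms of $\mu$. The factor $-\varphi$ is an integral of a Szegő kernel against $\chi^2\hat\mu$. This kernel is positive on $(-1,1)\times[-1,1]$, which gives the sign in (b). ∎

Thus, wherever GF could stall, the angle sits at a repelling equilibrium of (3), for all $x\in(-1,1)$ at once. The third lemma shows that a student with many eigenvalues in this interval cannot stay there.

**Lemma 3.** *Fix $\eta>0$. Under condition (i), with $c_0$ large enough, the loss is at most $\eta$ by time $c\log(2/\sigma)$, where $\sigma$ is the initial margin. Both $c_0$ and $c$ depend only on $\hat\Theta,k,\rho,L_0,\eta$. Under condition (ii), the loss tends to zero.*

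*Proof sketch (full proof in Appendix B.3).* The angle gains $\pi$ per eigenvalue across $[-a,a]$. Training has at most $V$ plateaus, and each plateau or transition costs a bounded part of this winding. So at the start of each plateau, the angle meets the attracting equilibrium at some $x$. It then stays near that equilibrium, and $\partial_x\vartheta$ drops exponentially to a bounded value. A bounded derivative forces the angle to be near the repelling equilibrium, so the plateau must end. ∎

The last lemma handles small losses, with no bound on the parameters.

**Lemma 4.** *There are $\eta,c>0$, depending only on $\hat\Theta,k$, with the following property. At every balanced $\Theta$ with $\mathcal L(\Theta)\le\eta$, there is a direction $\Xi$ such that*
$$\|\Xi\|\le c\|r\|^{1/2},\qquad\|\partial_\Xi r-r\|\le\tfrac14\|r\|.$$
*Consequently $\|\nabla\mathcal L\|\ge\mathcal L^{3/4}/c$ at such points.*

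*Proof sketch (full proof in Appendix B.4).* Split $g$ into a Padé approximant of the teacher's order and a remainder. The error of the approximant is corrected by a move of size $O(\|r\|)$. The remainder is corrected by shrinking one coupling of size $O(\|r\|^{1/2})$. ∎

*Proof of Theorem 1.* Take $\eta$ from Lemma 4. By Lemma 3, the loss is at most $\eta$ at some time $T$. From then on, while the loss is positive,
$$\frac{d}{d\tau}\mathcal L\le-\mathcal L^{3/2}/c,\qquad\|\dot\Theta\|\le-c\,\frac{d}{d\tau}\mathcal L^{1/4}.\tag{4}$$
So the trajectory has finite length and converges to a balanced point of zero loss. Such a point extrapolates. This was shown by Cohen-Karlik et al. (2023), and it also follows from inequality (10) in Appendix B.5. ∎

### 4.2 Convergence Has an Inverse Square Rate

**Theorem 2.** *Assume the setting of Theorem 1(i), with initial margin $\sigma$. There are $c=c(\hat\Theta,k,\rho,L_0)$ and $T\le c\log(2/\sigma)$ such that at time $T+\tau$, for all $\tau\ge0$ and $j\ge0$,*
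$$\mathcal L\le\frac{c}{(1+\tau)^2},\qquad\|\Theta-\Theta^*\|\le\frac{c}{\sqrt{1+\tau}},\qquad|m_j-\hat m_j|\le\frac{c\,(j+1)^{2\hat d}\max\{1,\|A\|_2\}^j}{1+\tau}.$$
*The whole trajectory stays within distance $c\sqrt{\log(2/\sigma)}$ of $\Theta(0)$. Conversely, $\int_0^\infty\sqrt{\mathcal L}\,d\tau=\infty$, so the loss is not $O(\tau^{-2-\beta})$ for any $\beta>0$.*

*Proof sketch (full proof in Appendix B.5).* The upper bounds follow from (4) and Hermite interpolation. If $\sqrt{\mathcal L}$ were integrable, (3) would keep all $d$ atoms separated and of non-vanishing mass. This is incompatible with zero loss. ∎

The approximate guarantee of Cohen-Karlik et al. (2023) assumes that the parameters stay bounded and that the loss becomes small. Theorem 2 proves both. Its proof also replaces their error bound $O(\mathcal L^{1/(4\hat dj)})$ by $O(\mathcal L^{1/2})$.

Exact extrapolation survives discretization and sampling. The empirical loss on a training set labeled by the teacher is $\mathcal L_S=r^\top\Sigma r$, where $\Sigma$ is the empirical second moment matrix of the time-reversed inputs.

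**Corollary 1.** *For each initialization satisfying Theorem 1(i), there is $\zeta>0$ with the following property. If $\|\Sigma-I\|_2\le\zeta$, then GD on $\mathcal L_S$ with any constant step size in $(0,\zeta]$ converges to an extrapolating point.*

The proof is in Appendix B.5.

### 4.3 Balancedness Can Be Acquired During Training

Cohen-Karlik et al. (2023) show that GF from a small random initialization becomes nearly balanced at some time. The time bound in Theorem 2 lets us follow such a trajectory to its limit, provided the input and output weights start much smaller than $A$.

**Theorem 3.** *Let $d>2\cdot4^k$, and let the free entries of $(\tilde A,\tilde B,\tilde C)$ be independent standard Gaussians. Almost surely, there is $\beta>0$ with the following property. For all large $\ell$, GF from $(\tilde A/\ell,\ e^{-\ell}\tilde B,\ e^{-\ell}\tilde C)$ converges to a point of zero loss. For each fixed $q$, this point $O(\ell^{-\beta})$-extrapolates with horizon $q$.*

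*Proof sketch (full proof in Appendix B.6).* The trajectory comes within $O(e^{-\ell})$ of a balanced point whose margin has order $\ell^{-2}$. The balanced flow from that point passes all plateaus in time $O(\log\ell)$, which is too short for the imbalance to matter. ∎

## 5 Conclusion

For stable balanced teachers, the convergence assumed by Cohen-Karlik et al. (2023) holds at the minimal sequence length, under a deterministic condition on the initialization.

Three limitations remain. The width in Theorem 1(i) is exponential in $k$, and we do not know whether $d>k$ suffices for small initializations without the stability condition in (ii). The constants come from compactness and are not explicit. Finally, Theorem 3 does not cover unbalanced initializations in which $A$, $B$ and $C$ have the same scale.

## References

- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems Control Lett.* 55, 2006.
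- P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- L. Baratchart, H. Stahl and F. Wielonsky. Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. *J. Approx. Theory* 108, 2001.
- L. Baratchart and F. Wielonsky. Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: a uniqueness theorem. *Constr. Approx.* 9, 1993.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- E. Cohen-Karlik, A. Ben David, N. Cohen and A. Globerson. On the implicit bias of gradient descent for temporal extrapolation. *AISTATS*, 2022.
- E. Cohen-Karlik, I. Menuhin-Gruman, R. Giryes, N. Cohen and A. Globerson. Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*, 2023. arXiv:2210.14064.
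- D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* 87, 2005.
- M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan and A. Fletcher. Implicit bias of linear RNNs. *ICML*, 2021.
- K. Fukumizu. Effect of batch learning in multilayer neural networks. *ICONIP*, 1998.
- M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.
- R. Johnson and J. Moser. The rotation number for almost periodic potentials. *Comm. Math. Phys.* 84, 1982.
- A. Kamber and R. Parhi. Large learning rates impair length generalization. arXiv:2611.35584, 2026.
- G. Katzhendler, G. Yehudai and G. Vardi. Implicit bias in state space models and linear autoregressive training. arXiv:2611.10237, 2026.
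- L. Meier and D. Luenberger. Approximation of linear constant systems. *IEEE Trans. Automat. Control* 12, 1967.
- J. Moser. Finitely many mass points on the line under the influence of an exponential potential. *Lecture Notes in Physics* 38, 1975.
- H. Prüfer. Neue Herleitung der Sturm-Liouvilleschen Reihenentwicklung stetiger Funktionen. *Math. Ann.* 95, 1926.
- Y. Slutzky, Y. Alexander, N. Razin and N. Cohen. The implicit bias of structured state space models can be poisoned with clean labels. *NeurIPS*, 2025.
- G. Szegő. *Orthogonal Polynomials*. AMS, 1939.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
- W. Xu and S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

## Appendix A. Necessity of the Conditions on Stability and Sequence Length

**Proposition 1.** *Let $y<-1$.*

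*(a) There are $k>4$, $\rho<1$ and a balanced two-dimensional teacher of spectral radius $|y|$ with the following property. For every $d$, the loss stays bounded away from zero from a non-empty open set of balanced initializations with $\|A\|_2<\rho$ and $\|B\|<1$.*

*(b) For the stable teacher $\hat\Theta=(1,1,1)$, every even $k$ and every $d$, the loss stays bounded away from zero from all balanced initializations near $(yI,0,0)$.*

*(c) Suppose the teacher is balanced, $\hat\mu$ has $\hat d$ atoms and $k=2\hat d$. For every $d>\hat d$ and $a>0$, some controllable balanced point with at least $d-\hat d$ eigenvalues in $[-a,a]$ has zero loss and does not extrapolate.*

*Proof.* A local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow (Absil and Kurdyka, 2006). For (a) and (b), it therefore suffices to find a local minimum of positive loss in the balanced subspace. Regard the loss as a function of the spectral measure, and write $p_\mu$ for the residual polynomial of $\mu$. Expanding the square gives
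$$\mathcal L(\mu+\mu')\ge\mathcal L(\mu)+2\int p_\mu\,d\mu'.\tag{5}$$

(a) Let $v(x)=(1,x,\dots,x^{k-1})$, and let $\Pi_\alpha$ be the projection onto the orthogonal complement of $\{v(\alpha),v'(\alpha)\}$. For $\alpha=1$, this is the residual of linear regression on $0,\dots,k-1$, so
$$(\Pi_1v(y))_0=1-\sum_{j<k}\frac{4k-2-6j}{k(k+1)}\,y^j.$$
As $k\to\infty$, the sum is asymptotic to $-2y^{k-1}/(k(1-1/y))$, which tends to $+\infty$ along even $k$. We can thus fix an even $k>4$, and then $\alpha\in(0,1)$ close to $1$, such that $(\Pi_\alpha v(y))_0<0$.

Take $\hat\mu=\frac12\delta_\alpha+\epsilon\delta_y$. When $\epsilon=0$, the function $(w,\lambda)\mapsto\mathcal L(w\delta_\lambda)$ has a non-degenerate minimum at $(\frac12,\alpha)$. For small $\epsilon>0$, the implicit function theorem gives a nearby local minimum with residual $-\epsilon\Pi_\alpha v(y)+O(\epsilon^2)$. There $p(0)=r_0>0$.

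Pad this one-dimensional student with zeros. Every nearby balanced point has spectral measure $w\delta_\lambda+\mu'$, with $(w,\lambda)$ near the minimum and $\mu'\ge0$ supported near $0$. By (5), the padded point is a local minimum.

(b) At $\mu=0$ we have $p(x)=-(1-x^k)/(1-x)$, which is positive for $x<-1$. Apply (5).

(c) The map from $\hat d$ weights and locations to $(m_0,\dots,m_{2\hat d-1})$ is a local diffeomorphism at $\hat\mu$, since its Jacobian is a confluent Vandermonde matrix with rescaled columns. Add $d-\hat d$ distinct atoms of tiny mass in $[-a,a]$, away from the teacher's atoms. Then adjust the original atoms to restore these moments. The resulting measure has $d$ atoms, so it defines a controllable point of zero loss. If $\hat\chi$ is the monic polynomial whose roots are the teacher's atoms, then $m_{2\hat d}-\hat m_{2\hat d}=\int\hat\chi^2d\mu>0$. ∎

## Appendix B. Deferred Proofs

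Square brackets after $p$ denote divided differences. For example, $p[y,y']=(p(y)-p(y'))/(y-y')$ and $p[y,y]=p'(y)$. At a balanced point, (1) gives
$$u_i^\top\dot Au_l=-(u_i^\top B)(u_l^\top B)\,p[\lambda_i,\lambda_l].$$
Hence
$$\tfrac14\|\nabla\mathcal L\|^2=2\int p^2d\mu+\iint p[y,y']^2\,d\mu(y)\,d\mu(y').\tag{6}$$
Since $k\ge3$, a bound on the loss bounds $m_0=\|B\|^2$ and $m_2$. Spectral measures of bounded loss therefore form a weakly precompact family, whatever their dimensions.

### B.1 Lemma 1 (Equation of Motion for the Angle)

A balanced point is uncontrollable exactly when $Au=\lambda u$ and $u^\top B=0$ for some $\lambda$ and some unit vector $u$. For fixed $(\lambda,u)$, these equations define an affine subspace to which the field (1) is tangent. By uniqueness of solutions, a trajectory cannot enter it.

It follows that $B^\top\operatorname{adj}(x-A)B+\mathrm i\det(x-A)$ never vanishes for real $x$. Let $\vartheta(\tau,x)$ be a continuous choice of its argument. It is smooth, $\cot\vartheta=g$, and
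$$\partial_x\vartheta=\sin^2\vartheta\int\frac{d\mu(y)}{(x-y)^2},\qquad\partial_x\vartheta\big|_{x=\lambda_i}=(u_i^\top B)^{-2}.\tag{7}$$

For $x$ outside the spectrum, differentiating $g$ along (1) gives
$$-\dot g=2\int\frac{p(y)}{x-y}\,d\mu(y)+\iint\frac{p[y,y']}{(x-y)(x-y')}\,d\mu(y)\,d\mu(y').\tag{8}$$
Substitute $p(y)=p(x)-(x-y)p[x,y]$ and
$$p[y,y']=p'(x)-(x-y)p[x,x,y]-(x-y')p[x,x,y']+(x-y)(x-y')p[x,x,y,y'].$$
The right side of (8) becomes $p'g^2+2(p-P_1)g+P_2-2P_0$, where
$$P_0=\int p[x,y]\,d\mu(y),\qquad P_1=\int p[x,x,y]\,d\mu(y),\qquad P_2=\iint p[x,x,y,y']\,d\mu(y)\,d\mu(y').$$
Since $\partial_\tau\vartheta=-\dot g\sin^2\vartheta$, equation (3) holds with
$$F=p'\cos^2\vartheta+2(p-P_1)\sin\vartheta\cos\vartheta+(P_2-2P_0)\sin^2\vartheta.$$
It extends to all real $x$ by continuity. The $P_i$ involve only moments of order less than $\deg p$. Substituting $m_j=\hat m_j+r_j$ makes them polynomials in $(r,x)$ that vanish at $r=0$.

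For the last claim, take $x$ outside the spectrum and put $v=\sin\vartheta\,(x-A)^{-1}B$. Then
$$\|v\|^2=\partial_x\vartheta,\qquad|B^\top v|\le1,\qquad\|(x-A)v\|\le\|B\|.$$
Write $v=\alpha u_i+v_\perp$ with $v_\perp\perp u_i$, where $\lambda_i$ is an eigenvalue nearest to $x$. The other eigenvalues are at distance at least $\sigma/2$ from $x$, so $\|v_\perp\|\le2\|B\|/\sigma$. Also $\sigma|\alpha|\le1+\|B\|\|v_\perp\|$. Thus $\|v\|\le c\sigma^{-2}$. ∎

### B.2 Lemma 2 (Stationary Pairs)

**(a)** Pass to the limit in (6), using compactly supported cutoffs. We find that $p=0$ on the support of $\mu$, which is therefore finite, and that $p[y,y']=0$ for all $y,y'$ in that support. In particular $p'=0$ there. Let $\chi$ be the monic polynomial whose simple roots are the $n$ atoms of $\mu$. Then $p=\chi^2\varphi$ with $\varphi\neq0$, and $2n\le D$.

The moments of order at most $D$ converge if $\int|x|^bd\mu_\nu$ is bounded for some $b>D$. There are three cases.

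- If $(D,k-1]$ contains an even integer, take it as $b$.
- If $D=k-1$, then $|p_\nu(x)|\ge|x|^{k-1}/c$ for large $|x|$, uniformly in large $\nu$. Since $\int p_\nu^2d\mu_\nu\to0$, we may take $b=2k-2$.
- Otherwise $D=k-2$ and $k\ge4$ is even. For each $\nu$, the terms of $p_\nu$ of degrees $k-1$ and $k-2$ do not have opposite signs on one of the two half-lines. There $|p_\nu(x)|\ge|x|^{k-2}/c$ for large $|x|$. As $2k-4\ge k-1$, the integral of $|x|^{k-1}$ over that half-line is bounded. The signed moment of order $k-1$ is bounded too, which bounds the integral over the other half-line. Take $b=k-1$.

This proves (a). Equivalently,
$$\langle p,f\rangle=\int f\,d\mu-\int f\,d\hat\mu\qquad\text{whenever }\deg f\le D.\tag{9}$$

**(b)** Equip the polynomials of degree at most $D-2n$ with the inner product $\langle\chi^2f,\chi^2h\rangle$. For $x\in(-1,1)$, let $K_x$ represent evaluation at $x$. Then $K_x(x)>0$.

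We claim that $K_x$ has no zero $y\in[-1,1]$. Otherwise write $K_x(z)=(z-y)h(z)$ and put $f=\chi^2h\neq0$. Evaluating $(z-x)h(z)$ at $x$ by means of $K_x$ gives
$$0=\langle(z-y)f,(z-x)f\rangle=(1+xy)\|f\|^2-(x+y)\langle zf,f\rangle.$$
The right side is positive, because $1+xy>0$, $|x+y|\le1+xy$ and $|\langle zf,f\rangle|<\|f\|^2$. This proves the claim, so $K_x>0$ on $[-1,1]$.

Taking $f=p$ in (9) gives $\|p\|^2=-\int\chi^2\varphi\,d\hat\mu$, so the measure $\chi^2\hat\mu$ is non-zero. Taking $f=\chi^2K_x$, and using stability of the teacher, gives
$$\varphi(x)=-\int K_x\,\chi^2\,d\hat\mu<0.$$

By (a), the $P_i$ computed from $\hat m+r$ agree with those computed from $\mu$. The right side of (8) vanishes for $(p,\mu)$, so $F(r,x,\vartheta_\mu(x))=0$. At an atom $y$,
$$p[x,x,y]=\frac{p'(x)}{x-y}-\frac{p(x)}{(x-y)^2}.$$
Hence, for $x$ that is not an atom,
$$\partial_\vartheta F(r,x,\vartheta_\mu(x))=-2(p'g+p-P_1)=-2\varphi(x)\left(\chi(x)^2+\int\Big(\frac{\chi(x)}{x-y}\Big)^2d\mu(y)\right).$$
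The last factor is a polynomial that is positive on $\mathbb R$. Both conclusions extend to the atoms by continuity.

**(c)** Pairs with $n=0$ give at most $k$ values, by (a). Fix $D$ and $n\ge1$. By (9), the coefficients of $(\chi,\varphi)$ solve
$$\langle\chi^2\varphi,\chi x^i\rangle+\int\chi x^i\,d\hat\mu=0,\qquad0\le i\le D-n.$$
These are $D-n+1$ polynomial equations of degree at most $4$. Bézout's inequality bounds the number of irreducible components of their complex solution set by the product of the degrees (Heintz, 1983), hence by $4^{D-n+1}$.

Consider the following polynomial in the same coefficients:
$$G=-\langle\chi^2\varphi,\chi^2\varphi\rangle-2\int\chi^2\varphi\,d\hat\mu.$$
Every first variation of $\chi^2\varphi$ is a multiple of $\chi$ of degree at most $D$. So the differential of $G$ vanishes on the solution set, and $G$ is constant on each component. At a stationary pair, $G=\|r\|^2$. Therefore
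$$V\le k+\sum_{D=2}^{k-1}\sum_{n\ge1}4^{D-n+1}= k+\tfrac49(4^k-16).$$
This gives $4V+4\le2\cdot4^k$ for $k\ge3$. ∎

### B.3 Lemma 3 (Escape from Plateaus)

Fix $\rho<1$ and $0<\eta\le L_0$. Constants in this subsection depend only on these numbers, $\hat\Theta$ and $k$. All trajectories are balanced and controllable, and $x$ ranges over $[-\rho,\rho]$. For such $x$ and $\|r\|^2\le L_0$, the function $F$ and its derivatives are bounded. We write $\operatorname{dist}$ for distance modulo $\pi$.

Let $\mathcal Z$ be the set of residuals of stationary pairs with $\eta\le\|r\|^2\le L_0$. It is compact, by weak precompactness and a diagonal argument.

The function $F(r,x,\cdot)$ is a constant plus a sinusoid of period $\pi$. For $r\in\mathcal Z$, Lemma 2(b) shows that it has exactly two zeros modulo $\pi$. The *repelling* zero $\vartheta^+(r,x)=\vartheta_\mu(x)$ has positive slope, and the *attracting* zero $\vartheta^-(r,x)$ has negative slope. By the implicit function theorem, both are smooth modulo $\pi$ near $\mathcal Z\times[-\rho,\rho]$.

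Call a time interval *$\zeta$-flat* if the loss stays in $[\eta,L_0]$ on it and varies by at most $\zeta$.

**Lemma 5.** *For all $\xi,M>0$, there is $\zeta>0$ such that every $\zeta$-flat interval $[t,t+2]$ admits $r^*\in\mathcal Z$ with the following properties.*

*(a) $\int_t^{t+2}\|r(\tau)-r^*\|\,d\tau\le\xi$.*

*(b) If $\partial_x\vartheta(t,x)\le M$, then $\operatorname{dist}(\vartheta(t,x),\vartheta^+(r^*,x))\le\xi$.*

*Proof.* Otherwise there are counterexamples $\Theta_\nu$ on $[0,2]$ with $\zeta_\nu\to0$. Since $\int_0^2\|\nabla\mathcal L(\Theta_\nu)\|^2d\tau\le2\zeta_\nu$, we may pass to a subsequence along which the gradient tends to zero for almost every $\tau$. We may also assume that $\mu_\nu(0)\to\mu$, and that the losses tend uniformly to a constant $L\in[\eta,L_0]$.

By (2), $\|\Theta_\nu(\tau)-\Theta_\nu(0)\|\to0$. The resolvent identity then gives $g_\nu(\tau,z)-g_\nu(0,z)\to0$ for non-real $z$. Thus $\mu_\nu(\tau)\to\mu$ for every $\tau\in[0,2]$.

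For almost every $\tau$, each limit point of $r_\nu(\tau)$ forms a stationary pair with $\mu$. By Lemma 2(a), it is obtained from the vector $(\int x^jd(\mu-\hat\mu))_{j<k}$ by setting a final segment to zero. Its squared norm is $L$. Two such truncations of equal norm coincide. So $r_\nu(\tau)$ tends to a single $r^*\in\mathcal Z$ almost everywhere, and (a) holds for large $\nu$ by bounded convergence.

Property (b) must then fail at some points $x_\nu$. Pass to a subsequence with $x_\nu\to x$ and $\vartheta_\nu(0,x_\nu)\to\alpha$ modulo $\pi$. For any controllable balanced point and non-real $z$,
$$g(x)-g(z)=(z-x)\int\frac{d\mu(y)}{(x-y)(z-y)}.$$
Cauchy–Schwarz and (7) give the Julia-type inequality
$$|\cos\vartheta(x)-g(z)\sin\vartheta(x)|^2\le\partial_x\vartheta(x)\,|z-x|^2\int\frac{d\mu(y)}{|z-y|^2},$$
which holds at all real $x$ by continuity. Apply it to $\Theta_\nu(0)$ at $x_\nu$ and take the limit. For the limiting measure and its transfer function, we obtain
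$$|\cos\alpha-g(z)\sin\alpha|^2\le M\,|z-x|^2\int\frac{d\mu(y)}{|z-y|^2}.$$

Let $z\to x$. If $x$ is not an atom of $\mu$, the right side tends to zero, so $\cot\alpha=g(x)$. If $x$ is an atom, the right side stays bounded while $|g(z)|\to\infty$, so $\sin\alpha=0$. In both cases $\alpha=\vartheta^+(r^*,x)$ modulo $\pi$. This contradicts the choice of $x_\nu$. ∎

**Lemma 6.** *There are $\zeta,M,c>0$ with the following property. Let $[t_0,t_1]$ be $\zeta$-flat, with $t_1-t_0\ge2$. For some $r^0\in\mathcal Z$, the solution $\psi(\tau,x)$ of (3) whose value at $t_0$ is a continuous branch of $\vartheta^-(r^0,\cdot)$ satisfies:*

*(a) $|\partial_x\psi|\le M$ on $[t_0,t_1]\times[-\rho,\rho]$.*

*(b) If $\vartheta(t_0,x)-\psi(t_0,x)\in\pi\mathbb Z$ for some $x$, then $t_1-t_0\le c\log(2+\partial_x\vartheta(t_0,x))$.*

*Proof.* By compactness, there are $\kappa,\omega>0$ such that $\partial_\vartheta F(r,x,\vartheta)\le-2\kappa$ whenever $r\in\mathcal Z$ and $\operatorname{dist}(\vartheta,\vartheta^-(r,x))\le2\omega$. In particular, $\operatorname{dist}(\vartheta^+,\vartheta^-)>2\omega$.

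Put $J=\lfloor t_1-t_0\rfloor-2$. For $0\le i\le J$, let $r^i$ be given by Lemma 5 on $[t_0+i,t_0+i+2]$, with $\xi\le\omega$ to be chosen. Consecutive windows overlap in a unit interval, so $\|r^{i+1}-r^i\|\le2\xi$. We show by induction that
$$\operatorname{dist}\big(\psi(t_0+i,x),\vartheta^-(r^i,x)\big)\le\omega\qquad(0\le i\le J).$$
This holds for $i=0$. Given the bound at $i$, freeze the residual in (3) at $r^i$ and start from $\psi(t_0+i,x)$. The frozen solution stays within $\omega$ of $\vartheta^-(r^i,x)$, and is within $\omega e^{-2\kappa}$ of it after unit time. By Grönwall's inequality and Lemma 5(a), it differs from $\psi$ by $O(\xi)$ during that time. Passing from $r^i$ to $r^{i+1}$ moves $\vartheta^-$ by $O(\xi)$. A small enough $\xi$ closes the induction.

Let $b(\tau)=\partial_\vartheta F(r(\tau),x,\psi(\tau,x))$. The same comparison shows that the integral of $b$ over $[t_0+i,t_0+i+1]$ is at most $-2\kappa+O(\xi)$. Fix $\xi$ so that this is also at most $-\kappa$. Since $b$ is bounded,
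$$\int_{\tau'}^{\tau}b\le c-\kappa(\tau-\tau')\qquad(t_0\le\tau'\le\tau\le t_1).$$
The derivative $\partial_x\psi$ solves $\dot w=bw+\partial_xF$, with bounded initial value and bounded forcing. This gives (a), with $M$ independent of $\zeta$. We now fix $\zeta$ by applying Lemma 5 with $\xi$ and $M+1$.

Under the hypothesis of (b), uniqueness gives $\vartheta(\tau,x)=\psi(\tau,x)$ modulo $\pi$ throughout $[t_0,t_1]$. At this $x$, the difference $\partial_x\vartheta-\partial_x\psi$ therefore solves $\dot w=bw$. Hence
$$\partial_x\vartheta(t_0+J,x)\le M+ce^{-\kappa J}\big(M+\partial_x\vartheta(t_0,x)\big).$$
If the last term were at most $1$, Lemma 5(b) would place $\vartheta(t_0+J,x)$ within $\omega$ of $\vartheta^+(r^J,x)$. It is also within $\omega$ of $\vartheta^-(r^J,x)$, which is impossible. So that term exceeds $1$, and (b) follows. ∎

**Proof of Lemma 3 under (i).** Suppose that the loss is at least $\eta$ on $[0,T]$. Take $\zeta$ from Lemma 6. Shrink it so that the intervals of length $\zeta$ centered at the values in Lemma 2(c) are disjoint.

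At balanced points whose loss lies in $[\eta,L_0]$ but outside these intervals, $\|\nabla\mathcal L\|$ has a positive lower bound. Otherwise we could extract a stationary pair with a new value. The total time spent at such points is thus bounded by a constant.

Since the loss is monotone, $[0,T]$ splits into at most $2V+1$ consecutive pieces. Each piece either has bounded length, or is $\zeta$-flat and has length at least $2$. On a piece of the second kind, take $\psi$ from Lemma 6. On any other piece, let $\psi$ solve (3) with initial value zero. By Lemma 6(a) and Grönwall's inequality, there is a constant $M'$ such that $|\partial_x\psi|\le M'$ on every piece.

Let $W(\tau)=\vartheta(\tau,a)-\vartheta(\tau,-a)$. If $A(0)$ has $n_0$ eigenvalues in $[-a,a]$, then $W(0)\ge(n_0-1)\pi$. Solutions of (3) cannot cross, and their translates by $\pi$ are again solutions. So for each $x$, the difference $\vartheta-\psi$ changes by less than $\pi$ during a piece. Thus $W$ changes by at most $2\pi+4M'a$ per piece, and on $[0,T]$,
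$$W\ge(n_0-4V-3)\pi-4(2V+1)M'a\ge\pi+2M'a.$$
The last inequality uses $n_0\ge4V+4+c_0a$, with $c_0$ large enough.

At the start $t_0$ of a piece of the second kind, $\vartheta(t_0,\cdot)-\psi(t_0,\cdot)$ therefore increases by at least $\pi$ between $-a$ and $a$. It must take a value in $\pi\mathbb Z$. Lemma 1 and Grönwall's inequality give $\partial_x\vartheta(t_0,x)\le ce^{ct_0}\sigma^{-4}$. By Lemma 6(b), the piece has length at most $c(t_0+\log(2/\sigma))$. Induction over the at most $2V+1$ pieces yields $T\le c\log(2/\sigma)$.

**Proof under (ii).** Suppose that the loss tends to $\eta>0$, and put $L_0=\mathcal L(\Theta(0))$. Choose $\rho<1$ such that $\|A(t_0)\|_2\le\rho$ for arbitrarily large $t_0$. Fix such a $t_0$ for which $[t_0,\infty)$ is $\zeta$-flat, and apply Lemma 6 with any $t_1\ge t_0+2$.

Across $[-\rho,\rho]$, the angle $\vartheta(t_0,\cdot)$ increases by at least $(d-1)\pi\ge k\pi$. By Lemma 2(a), $\vartheta^+(r^0,\cdot)$ increases by at most $(k-1)\pi/2$. The function $\psi(t_0,\cdot)$ never meets $\vartheta^+(r^0,\cdot)$ modulo $\pi$, so it increases by less than $(k+1)\pi/2\le(k-1)\pi$.

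Hence $\vartheta(t_0,\cdot)-\psi(t_0,\cdot)$ takes a value in $\pi\mathbb Z$. Lemma 6(b) then bounds $t_1-t_0$ in terms of $\max_{|x|\le\rho}\partial_x\vartheta(t_0,x)$. This is a contradiction, since $t_1$ was arbitrary. ∎

### B.4 Lemma 4 (Gradient Inequality at Small Loss)

Let $n\le\hat d$ be the number of atoms of $\hat\mu$, and write $\hat g=\hat N/\hat\chi$ with $\hat\chi$ monic of degree $n$. For a series $f=\sum_{j\ge0}f_jz^{-j-1}$, put $\mathsf T f=(f_0,\dots,f_{k-1})$. Then $r=\mathsf T(g-\hat g)$. Implied constants depend only on $\hat\Theta$ and $k$.

The matrix $(\hat m_{i+l})_{i,l<n}$ is positive definite, and $2n\le k-1$. So for small $r$, the monic orthogonal polynomials $\chi_0,\dots,\chi_n$ of $\mu$ and the numbers $h_i=\int\chi_i^2d\mu$ are smooth functions of $r$. At $r=0$ we have $\chi_n=\hat\chi$, $h_n=0$, and $h_i>0$ for $i<n$. In particular $h_n=O(\|r\|)$. Define
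$$Q_i(z)=\int\frac{\chi_i(y)}{z-y}\,d\mu(y)=\chi_i(z)g(z)-N_i(z)=h_iz^{-i-1}+\cdots.$$
Here $N_i$ is a polynomial of degree less than $i$ that depends smoothly on $r$.

**Directions.** Put $v_i=\chi_i(A)B$, so that $\|v_i\|^2=h_i$. We use the following directions.

| Direction | Variation of $(A,B,C)$ | Variation of $g$ |
|---|---|---|
| $\Xi_0$ | $(0,B/2,C/2)$ | $Q_0$ |
| $\Xi_{2i+1}$, $0\le i<n$ | $(v_iv_i^\top,0,0)$ | $Q_i^2$ |
| $\Xi_{2i}$, $1\le i\le n$ | $(\operatorname{sym}(v_iv_{i-1}^\top),0,0)$ | $Q_iQ_{i-1}$ |

All have norm $O(1)$, and $\|\Xi_{2n}\|=O(\|r\|^{1/2})$. Let $e_l=\partial_{\Xi_l}r$. Entry $j$ of $\mathsf T(Q_iQ_{i'})$ is
$$\sum_{\alpha+\beta=j-1}\int y^\alpha\chi_i\,d\mu\int y^\beta\chi_{i'}\,d\mu,$$
and only terms with $\alpha\ge i$ and $\beta\ge i'$ contribute. When $|i-i'|\le1$, these terms involve only moments of order at most $j$. So each $e_l$ is a smooth function of $r$ alone.

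At $r=0$, where we may compute with $\hat\mu$, the vectors $e_0,\dots,e_{2n-1}$ lie in
$$\mathcal T=\{\mathsf T(f/\hat\chi^2):\deg f<2n\}.$$
The first non-zero entry of $e_l$ has index $l$, so they form a basis of $\mathcal T$.

**The Padé part.** Write $g=N_n/\chi_n+E$, where $E=Q_n/\chi_n$. We have
$$\frac{N_n}{\chi_n}-\hat g=\frac{N_n\hat\chi-\hat N\chi_n}{\chi_n\hat\chi}.$$
The numerator has degree less than $2n$ and size $O(\|r\|)$. Replacing $\chi_n$ by $\hat\chi$ in the denominator changes the truncation by $O(\|r\|^2)$ and gives an element of $\mathcal T$. Therefore
$$r=\sum_{l<2n}\alpha_le_l+\mathsf TE+O(\|r\|^2),\qquad\alpha_l=O(\|r\|).$$
In particular $\mathsf TE=O(\|r\|)$.

**The remainder.** The function $\chi_nQ_{n-1}-\chi_{n-1}Q_n$ is a polynomial that tends to $h_{n-1}$ at infinity, so it equals $h_{n-1}$. It follows that
$$Q_nQ_{n-1}=h_{n-1}E+\chi_n\chi_{n-1}E^2.$$
The series $E$ starts no earlier than $z^{-2n-1}$, and $\chi_n\chi_{n-1}$ has degree $2n-1$. The truncation of the last term is thus quadratic in $\mathsf TE$, with bounded coefficients. Hence $e_{2n}=h_{n-1}\mathsf TE+O(\|r\|^2)$.

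The direction $\Xi=\sum_{l<2n}\alpha_l\Xi_l+\Xi_{2n}/h_{n-1}$ now satisfies
$$\|\Xi\|=O(\|r\|^{1/2}),\qquad\partial_\Xi r=r+O(\|r\|^2).$$
For small $\eta$, this is the first claim. The second follows from $\|\nabla\mathcal L\|\|\Xi\|\ge2r^\top\partial_\Xi r\ge\frac32\|r\|^2$. ∎

### B.5 Theorem 2 and Corollary 1 (Rates and Discretization)

*Proof of Theorem 2.* Lemma 3 bounds $T$. Integrating (4) gives the bounds on the loss and on $\|\Theta-\Theta^*\|$. The bound on the whole trajectory follows from (2) before time $T$, and from (4) after it.

For the impulse response we use Hermite interpolation, as in the moment comparisons of Wu and Yang (2020). Let $\Theta$ be balanced, and put $R=\max\{1,\|A\|_2\}$. Interpolate $x^j$ at the $n$ atoms of $\hat\mu$, each taken twice. This gives $x^j=H+\hat\chi^2h$ with $\deg H<2n$.

A divided difference of $x^j$ of order $i$, with nodes in $[-R,R]$, is at most $\binom jiR^j$ in absolute value. By Newton's formula, both $\|H\|$ and $\max_{[-R,R]}|h|$ are at most $c(j+1)^{2n}R^j$. Moreover,
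$$m_j-\hat m_j=\langle p,H\rangle+\int\hat\chi^2h\,d\mu,\qquad\int\hat\chi^2d\mu=\langle p,\hat\chi^2\rangle.$$
Therefore
$$|m_j-\hat m_j|\le c\,(j+1)^{2\hat d}R^j\sqrt{\mathcal L(\Theta)},\tag{10}$$
which gives the third bound.

Suppose now that $\int_0^\infty\|r\|\,d\tau<\infty$. Fix a compact interval that contains the spectrum of $A(\tau)$ for all $\tau$. On it, $|\partial_xF|+|\partial_\vartheta F|=O(\|r\|)$, since $F$ vanishes at $r=0$. Grönwall's inequality bounds $\partial_x\vartheta$ there by some $M$, uniformly in time.

The eigenvalues then stay at least $\pi/M$ apart, and by (7) each has mass at least $1/M$. The limiting spectral measure thus has $d>\hat d$ atoms. This contradicts $\int\hat\chi^2d\mu=0$, which holds at zero loss. ∎

*Proof of Corollary 1.* We use the capture argument of Absil et al. (2005). The update has the form (1) with $r$ replaced by $\Sigma r$, so the iterates stay balanced. If $\|\Sigma-I\|_2\le\frac14$, the direction in Lemma 4 satisfies $\partial_\Xi\mathcal L_S\ge\frac78\|r\|^2$. Thus $\|\nabla\mathcal L_S\|\ge\mathcal L_S^{3/4}/c$ at the balanced points of a fixed ball around $\Theta^*$, uniformly in $\Sigma$.

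For small step sizes, an iterate $\Theta_i$ in this ball satisfies
$$\mathcal L_S(\Theta_i)-\mathcal L_S(\Theta_{i+1})\ge\tfrac12\|\nabla\mathcal L_S(\Theta_i)\|\,\|\Theta_{i+1}-\Theta_i\|.$$
By concavity of the fourth root,
$$\|\Theta_{i+1}-\Theta_i\|\le8c\big(\mathcal L_S(\Theta_i)^{1/4}-\mathcal L_S(\Theta_{i+1})^{1/4}\big).$$
So once an iterate is close enough to $\Theta^*$, all later iterates stay in the ball and converge. The limit is a critical point, so it has zero loss, and it extrapolates by (10).

On a finite time interval, GD approaches GF as the step size and $\|\Sigma-I\|_2$ tend to zero. Hence some iterate is close enough to $\Theta^*$ when $\zeta$ is small. ∎

### B.6 Theorem 3 (Unbalanced Initialization)

Implied constants here may depend on $d$ and on the Gaussian draw, but not on $\ell$. Put $U=(B+C^\top)/2$ and $Y=(B-C^\top)/2$. By (1),
$$\dot U=-p(A)U,\qquad\dot Y=p(A)Y.$$
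Let $\tilde U=(\tilde B+\tilde C^\top)/2$. Almost surely, $(\tilde A,\tilde U,\tilde U^\top)$ is controllable.

**Approaching a balanced point.** Let $t_1=(\ell-2\log\ell)/\hat m_0$. As long as $\tau\le t_1$, $\|A-A(0)\|\le\ell^{-3}$ and $\|B\|,\|C\|\le\ell^{-1}$, we have
$$-p(A)=\hat m_0I+\hat m_1\tilde A/\ell+O(\ell^{-2}).$$
Then $\|Y\|$ does not increase, $\|U\|=O(e^{\hat m_0\tau-\ell})$, and $\|\dot A\|=O(e^{2\hat m_0\tau-2\ell})$. These give $\|A-A(0)\|=O(\ell^{-4})$ and $\|B\|,\|C\|=O(\ell^{-2})$. So for large $\ell$, the assumed bounds persist until $t_1$.

Solving the linear equation for $e^{\ell-\hat m_0\tau}U$ shows that, as $\ell\to\infty$,
$$\ell A(t_1)\to\tilde A,\qquad\ell^2U(t_1)\to\exp(\hat m_1\tilde A/\hat m_0)\,\tilde U.$$
The balanced point $\Theta^\circ=(A,U,U^\top)(t_1)$ therefore has margin at least $\ell^{-2}/c$. It lies within $O(e^{-\ell})$ of $\Theta(t_1)$.

**Following the balanced flow.** Theorem 2 applies to $\Theta^\circ$, with $a=O(1/\ell)$ and with $\rho,L_0$ independent of $\ell$. Its trajectory stays in a ball of radius $R-2$ about the origin, for some $R=O(\sqrt{\log\ell})$. After time $\sqrt\ell$, it has loss $O(1/\ell)$ and lies within $O(\ell^{-1/4})$ of an extrapolating point $\Theta^*$.

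On the ball of radius $R$, the Lipschitz constant of (1) is polynomial in $R$. By Grönwall's inequality, the two trajectories stay within $e^{-\ell/2}$ of each other during this time, for large $\ell$. Hence $\Theta(t_1+\sqrt\ell)$ also has loss $O(1/\ell)$ and lies within $O(\ell^{-1/4})$ of $\Theta^*$.

**Convergence.** We use the following result of D'Acunto and Kurdyka (2005). Let $f$ be a polynomial of degree $b$ in $N$ variables that vanishes, together with its gradient, at a point. Then $\|\nabla f\|\ge|f|^{\theta_0}/c$ near that point, where
$$\theta_0=1-\frac{1}{b(3b-3)^{N-1}}.$$
Apply this to $\mathcal L$, and fix a rational $\theta\in(\theta_0,1)$. Let $\eta(R)$ be the supremum of the $\eta\le1$ such that
$$\|\nabla\mathcal L\|\ge\mathcal L^\theta\quad\text{on }\{\|\Theta\|\le R,\ \mathcal L<\eta\}.$$
It is positive by compactness, and semialgebraic in $R$ by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Proposition 2.6.1). So $1/\eta(R)$ is bounded by a power of $\log\ell$.

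For large $\ell$, the loss at time $t_1+\sqrt\ell$ is thus below $\eta(R)$. While the trajectory remains in the ball, its further length is at most $\mathcal L^{1-\theta}/(1-\theta)=O(\ell^{\theta-1})$. It therefore never leaves the ball, and converges to a point of zero loss within $O(\ell^{-1/4}+\ell^{\theta-1})$ of $\Theta^*$.

For fixed $q$, the functions $m_0,\dots,m_{q-1}$ have Lipschitz constants polynomial in $R$ on this ball. The theorem follows for any $0<\beta<\min\{\frac14,1-\theta\}$. ∎
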